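\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ME}{\mathrm{ME}}
\newcommand{\Rg}{\mathrm{Rg}}
\newcommand{\ERg}{\mathrm{ERg}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\dist}{\operatorname{dist}}
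\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Regret of Linear Imprecise Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Kosoy's linear imprecise bandits, an unknown hypothesis from a
$D_Z$-dimensional space imposes $D_W$ linear constraints on the expected
outcome of each arm, and an adversary controls everything else. Kosoy proved
a regret bound with leading term
$\tilde O(RS^{-1}D_Z^2D_W^{5/6}\sqrt N)$, where $N$ is the horizon and $R,S$
are conditioning parameters. For finite outcome sets, Appel and Kosoy obtained
$\tilde O(RS^{-1}D_Z\sqrt{D_WN})$. We give an algorithm with regret
$O(RS^{-1}D_Z\sqrt{N\ln N})$ in the general setting, with no dependence on
$D_W$. We also prove a lower bound in which $R$, $S^{-1}$ and $D_Z$ appear as
a product. For $D_Z^3\le N\le e^{D_Z}$, and with $D_Z,R,S^{-1}$ above small
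absolute constants, the minimax regret is therefore
$\Theta(\min\{N,RS^{-1}D_Z\sqrt{N\ln N}\})$, including the logarithm. For all
other $N\ge D_Z^2$, the bounds differ by a factor of $O(\sqrt{\ln N})$.
\end{abstract}

\tableofcontents

\section{Notation}

On $\R^n$, we write $\ip uv$ for the standard inner product, $\|v\|_p$ for the
$\ell_p$ norm and $v^\top$ for the transpose. The relation $G\succeq G'$ means
that $G-G'$ is positive semidefinite. The dual $\W^\star$ of a normed space
$\W$ carries the dual norm, and $\dist$ is the distance from a point to a set.

For a random variable $X$, we put $\|X\|_{L^p}:=(\E|X|^p)^{1/p}$. Total
variation distance is $\TV$ and Kullback--Leibler divergence is $\KL$. The
constants in $O$, $\Omega$ and $\Theta$ are universal, and $\tilde O$ also
hides logarithmic factors. Rounds are numbered from $0$.

\section{Background}

\subsection{Stochastic Linear Bandits}

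In a stochastic linear bandit, the expected reward is an unknown linear
function of the arm, which ranges over a fixed subset of $\R^D$. Dani, Hayes
and Kakade \cite{DHK} proved an upper bound of $\tilde O(D\sqrt N)$ and a lower
bound of $\Omega(D\sqrt N)$ on the regret over $N$ rounds. The logarithms can be
removed from the upper bound: see \cite{Gopalan} and the references there.

\subsection{Imprecise Bandits}

Kosoy \cite{Kosoy} generalized this model by letting a hypothesis assign to
each arm a convex set of outcome distributions. On each round, nature picks a
member of that set after seeing the arm and the past. The agent competes with
the best reward it could guarantee if it knew the hypothesis. In the linear
version, defined in Section~\ref{sec:setting}, the known bounds involve the
dimension $D_Z$ of the hypothesis space, the number $D_W$ of constraints, a
condition number $R$, a transversality parameter $S$ and the range $C$ of the
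reward. The main theorem of \cite{Kosoy} is its Theorem 6.1:

\begin{thm}[Kosoy]\label{thm:kosoy}
With suitable tuning, the IUCB algorithm has expected regret
\[
\tilde O\left(RS^{-1}D_Z^2D_W^{5/6}\sqrt N+D_Z^2C\right).
\]
\end{thm}

The strongest later bound that we know of is in \cite[Section 4.1]{AK}.

\begin{thm}[Appel--Kosoy]\label{thm:AK}
For finite sets of arms and outcomes, and rewards in $[0,1]$, there is a policy
with expected regret $\tilde O\left(RS^{-1}D_Z\sqrt{D_WN}\right)$.
\end{thm}

The lower bounds in \cite[Section 7]{Kosoy} use a separate family of examples
for each parameter. They show that the coefficient of $\sqrt N$ must grow at
least like $D_Z$, like $R^{1/3}$, and like $S^{-b}$ for every $b<\frac12$.

\section{Motivation}

These results leave two questions, both raised in \cite[Section 9]{Kosoy}. The
first is whether regret has to grow with $D_W$. The second is what the correct
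exponents of the other parameters are. The first matters because $D_W$ can be
almost as large as the dimension of the outcome space, even when the hypothesis
has only a few coordinates.

We answer both. The parameter $D_W$ is unnecessary. To certify the reward that
a hypothesis promises for an arm, one linear combination of its constraints is
enough, and the agent can ignore the others. On the other hand, the whole
product $RS^{-1}D_Z$ is necessary. So is a factor of $\sqrt{\ln N}$, in
contrast with stochastic linear bandits.

\subsection*{Related Work}

The closest works are \cite{Kosoy} and \cite{AK}. From \cite{Kosoy} we take the
idea of repeating an optimistic arm in cycles of adaptive length, and the way
$S$ converts a violation of the constraints into a loss of reward. Kosoy and
Pathak \cite{KP} give a polynomial-time learner for a special case with
Euclidean balls and linear rewards. Its regret is $\tilde O(\sqrt N)$ times a
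polynomial in the dimensions, $S^{-1}$ and $C$. That work already uses a
penalized score, blocks that can end early, an ellipsoid volume argument and
Lagrangian duality. Its ellipsoid lies in the space of arm--outcome pairs,
whereas ours lies in the hypothesis space.

Several other ingredients have precedents. Testing an optimistic hypothesis
through an averaged residual is familiar from reinforcement learning with low
Bellman rank \cite{Jiang,Dong}. Maximizing value minus a penalty is the
principle of \cite{MEX}. Counting cycles by the growth of a determinant appears
in \cite{APS}, and discounted design matrices appear in \cite{RVC}.

In the lower bound, the idea of gaining $\sqrt{\ln N}$ by making the agent
learn a parameter at successively finer scales is due to Li, Wang and Zhou
\cite{LWZ}, who used it for contextual bandits. We combine it with the methods
of Assouad and Fano. As in \cite{YB}, we bound information by the error of a
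sequential predictor; ours is an online version of GLM-tron \cite{KKKS}.

\medskip
Section~\ref{sec:setting} recalls the model and Section~\ref{sec:alg} describes
the algorithm. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and
lower bounds, and Section~\ref{sec:summary} lists what remains open. The proofs
are in the appendices.

\section{Setting}\label{sec:setting}

\subsection{Linear Imprecise Bandits}

We work under Assumptions 1--4 of \cite{Kosoy} and add none. A bandit consists
of the following data, all known to the agent.
\begin{itemize}
\item A compact metric space $\A$ of arms.
\item A finite-dimensional space $\Y$, a nonzero $\mu\in\Y^\star$, and a compact
convex set $\D$ of outcomes whose affine hull is $\mu^{-1}(1)$. The unit ball of
$\Y$ is the absolute convex hull of $\D$. In particular, $\|\mu\|=1$.
\item A continuous reward $r:\A\times\D\to\R$, convex and $1$-Lipschitz in the
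outcome.
\item Spaces $\Z$ and $\W$ of dimensions $D_Z$ and $D_W\ge1$, and a nonempty
compact set $\Hy\subseteq\Z$ of hypotheses.
\item A map $F:\A\times\Z\times\Y\to\W$, continuous in the arm and bilinear in
the other two arguments. We write $F_{x\theta}:=F(x,\theta,\cdot)$.
\end{itemize}
Put $K_\theta(x)^\flat:=\ker F_{x\theta}\cap\mu^{-1}(1)$ and
$K_\theta(x)^+:=\ker F_{x\theta}\cap\D$. For all $x\in\A$ and $\theta\in\Hy$,
the operator $F_{x\theta}$ is required to be onto and $K_\theta(x)^+$ to be
nonempty.

Let $\theta^*\in\Hy$ be the true hypothesis. On round $n$, the agent's policy
$\varphi$ selects $x_n\in\A$. Nature then draws $y_n\in\D$ from a distribution
that may depend on the whole history, and the agent observes $y_n$. Nature's
policy is \emph{compatible} with $\theta^*$ if the mean of this distribution
always lies in $K_{\theta^*}(x_n)^+$. Define
\begin{gather*}
\ME_\theta[r|x]:=\min_{y\in K_\theta(x)^+}r(x,y),\qquad
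r^*:=\max_{x\in\A}\ME_{\theta^*}[r|x],\\
\Rg(N):=\sum_{n<N}\bigl(r^*-r(x_n,y_n)\bigr).
\end{gather*}
The expected regret $\ERg_{\theta^*}(\varphi;N)$ is the supremum of
$\E[\Rg(N)]$ over compatible nature policies.

\subsection{Parameters}

The norm on $\W$ and the parameter $R$ are given by
\[
\|w\|:=\max_{x\in\A,\,\theta\in\Hy}\ \min_{y:\,F_{x\theta}y=w}\|y\|,\qquad
R:=\max_{x\in\A,\,\theta\in\Hy}\|F_{x\theta}\|.
\]
The parameter $S$, called the sine in \cite{Kosoy}, is the largest number in
$[0,1]$ such that
\begin{equation}\label{eq:sine}
S\cdot\dist\left(p,K_\theta(x)^+\right)\le\dist(p,\D)
\quad\text{for all }x\in\A,\ \theta\in\Hy,\ p\in K_\theta(x)^\flat.
\end{equation}
We take $S>0$, since otherwise all the upper bounds under discussion are
vacuous.

\section{PDO Algorithm}\label{sec:alg}

\subsection{Multipliers}

Let $L:=2(S^{-1}+1)$ and $B:=LR$. For $\lambda\in\W^\star$, define
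\[
v(x,\theta,\lambda):=\min_{y\in\D}\bigl(r(x,y)+\lambda(F_{x\theta}y)\bigr).
\]
The next proposition, proved in Appendix~\ref{app:upper}, says that a single
multiplier of bounded norm can replace all the constraints.

\begin{prop}\label{prop:dual}
For all $x\in\A$ and $\theta\in\Hy$,
\[
\max_{\|\lambda\|\le L}v(x,\theta,\lambda)=\ME_\theta[r|x].
\]
\end{prop}

Let $d\le D_Z$ be the dimension of the span of $\Hy$. Among the bases of this
span contained in $\Hy$, choose $z_1,\dots,z_d$ with the largest absolute
determinant (a barycentric spanner \cite{AwK}). We use this basis to identify
the span with $\R^d$. Cramer's rule gives $\Hy\subseteq[-1,1]^d$.

For $x\in\A$, $\|\lambda\|\le L$ and $y\in\D$, define $\phi(x,\lambda,y)\in\R^d$
by $\phi(x,\lambda,y)_i:=B^{-1}\lambda(F(x,z_i,y))$. For every $\theta\in\Hy$,
\begin{equation}\label{eq:phi}
\ip{\phi(x,\lambda,y)}{\theta}=B^{-1}\lambda(F_{x\theta}y)\in[-1,1].
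\end{equation}
In particular, $\|\phi(x,\lambda,y)\|_\infty\le1$.

\subsection{Algorithm}

We call Algorithm~\ref{alg} \emph{penalized dual optimism} (PDO). Given a
horizon $N$, it uses the constants
\[
\ell:=\log_2(4N),\qquad T:=\left\lceil\frac N{d\ell}\right\rceil,\qquad
\gamma:=\frac1{2d},\qquad\alpha:=\frac1{25\,d\sqrt{dT}}.
\]
The objective maximized in each cycle is continuous on a compact set, so a
maximizer can be chosen as a Borel function of $G$.

\begin{algorithm}[H]
\caption{Penalized Dual Optimism}\label{alg}
\begin{tabbing}
\qquad\=\qquad\=\kill
\textbf{Input} $N$\\
$G\leftarrow I_d$\\
\textbf{for} cycle $k=0,1,2,\dots$\\
\>choose $(x,\theta,\lambda)\in\A\times\Hy\times\{\|\lambda\|\le L\}$ maximizing
$v(x,\theta,\lambda)-B\alpha\,(\theta^\top G\theta)^2$\\
\>$t\leftarrow0$,\quad $u\leftarrow0\in\R^d$\\
\>\textbf{repeat}\\
\>\>select arm $x$ and observe outcome $y$\\
\>\>$t\leftarrow t+1$,\quad $u\leftarrow u+\phi(x,\lambda,y)$,\quad
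$w\leftarrow(tT)^{-1/4}u$\\
\>\textbf{until} $t=T$ or $w^\top G^{-1}w\ge3$\\
\>$G\leftarrow(1-\gamma)G+\gamma I_d+ww^\top$\\
\textbf{end for}
\end{tabbing}
\end{algorithm}

The quantity $\theta^\top G\theta$ measures how badly $\theta$ fits the recent
cycles. There will be $O(d\ell)$ cycles, but discounting lets only about $d$ of
them contribute noise to $G$ at any time. The normalization $(tT)^{-1/4}$ keeps
the noise of each cycle bounded, whenever the cycle stops, and the quartic
penalty is matched to this normalization. These choices avoid union bounds over
time and leave a single factor of $\sqrt\ell$ in the regret.

\section{Upper Regret Bounds for PDO}\label{sec:upper}

Let $\varphi^N_{\mathrm{PDO}}$ be the policy of Algorithm~\ref{alg}. The
following is our main result.

\begin{thm}\label{thm:main}
For every linear imprecise bandit, every $N\ge1$ and every $\theta^*\in\Hy$,
\[
\ERg_{\theta^*}\left(\varphi^N_{\mathrm{PDO}};N\right)\le
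56\,R\left(S^{-1}+1\right)D_Z\sqrt{N\log_2(4N)}.
\]
\end{thm}

Compared with Theorem~\ref{thm:kosoy}, this saves a factor of $D_ZD_W^{5/6}$ and
the term involving $C$. Compared with Theorem~\ref{thm:AK}, it saves a factor of
$\sqrt{D_W}$ and does not require finite sets of arms or outcomes.

\begin{example}
Suppose that the hypothesis determines the expected outcome of each arm
completely, and does so affinely. Then $D_W=\dim\Y-1$, $S=1$ and $R\le2$
\cite[Proposition 8.3]{Kosoy}. Theorem~\ref{thm:main} gives regret at most
$224D_Z\sqrt{N\log_2(4N)}$, whatever the dimension of the outcome.
\end{example}

Anytime and high-probability bounds were also asked for in \cite{Kosoy}. Let
$\varphi_{\mathrm{PDO}}$ run a fresh copy of $\varphi^{2^i}_{\mathrm{PDO}}$ for
$2^i$ rounds, for $i=0,1,2,\dots$ in turn.

\begin{thm}\label{thm:anytime}
Under $\varphi_{\mathrm{PDO}}$ and any compatible nature policy, for every
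$N\ge1$ we have $\E[\Rg(N)]\le O(RS^{-1}D_Z\sqrt{N\ln(4N)})$. Moreover, for
every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Rg(N)\le O\left(RS^{-1}D_Z\sqrt{N\ln(4N)}\,\ln^2\frac e\delta\right).
\]
\end{thm}

Both theorems are proved in Appendix~\ref{app:upper}.

\section{Lower Regret Bounds}\label{sec:lower}

\subsection{A Hard Bandit}\label{sec:hard}

Fix an integer $D\ge15$ and real numbers $\bar R\ge3$ and
$\bar S\in(0,\frac17]$. Put
\[
m:=\left\lfloor\frac{D-1}2\right\rfloor\ge7,\qquad s:=7\bar S\le1,\qquad
\beta:=\frac{\bar R}{21\bar S}\ge1.
\]
Let $\mathbb S$ be the Euclidean unit sphere in $\R^m$, and let
\[
\mathcal C:=\Bigl\{\sum_{j\ge1}3^{-j}c_j\Bigm|c_j\in\{-1,+1\}\Bigr\}
\subseteq\left[-\tfrac12,\tfrac12\right]
\]
be the Cantor set. Take $\Z:=\R\oplus\R^m\oplus\R^m$, $\W:=\R$ and
\[
\A:=\mathbb S\times\mathcal C^m,\qquad
\Hy:=\{1\}\times\mathbb S\times\mathcal C^m.
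\]
Write the elements of $\Y:=\R^4\oplus\R^m$ as $y=(y_0,y_1,y_2,y_3,a)$, and take
\[
\mu(y):=y_0,\qquad\D:=\{1\}\times[-1,1]^{m+3},\qquad r(x,y):=y_1.
\]
For an arm $x=(\kappa',\omega')$ and a vector $z=(z_0,\kappa,\omega)\in\Z$,
define
\[
F(x,z,y):=z_0(sy_1-y_0-y_2)
+s\beta\left(y_3\bigl(z_0-\ip{\kappa'}{\kappa}\bigr)
+\frac1m\ip a{z_0\omega'-\omega}\right).
\]

\begin{prop}\label{prop:params}
This is a linear imprecise bandit with $D_Z\le D$, $D_W=1$, $R\le\bar R$ and
$S\ge\bar S$.
\end{prop}

We call $\kappa$ the \emph{key}. While the agent's guess $\kappa'$ is far from
the key, nature can lower the reward and compensate by a bias in $y_3$ that is
about $\beta$ times smaller, and hence hard to detect. The digits of $\omega$
let nature pose a fresh estimation problem at each of many scales.

\subsection{Joint Scaling with $D_Z$, $R$, $S$ and $N$}

\begin{thm}\label{thm:lower}
There is a universal $c>0$ with the following property. For the bandit above,
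every $N\ge D^2$ and every agent policy $\varphi$, possibly randomized,
\begin{align}
\sup_{\theta\in\Hy}\ERg_\theta(\varphi;N)&\ge c\,D\sqrt{N\ln\frac{eN}{D^2}},
\label{eq:low1}\\
\sup_{\theta\in\Hy}\ERg_\theta(\varphi;N)&\ge
c\min\left\{N,\ \frac{\bar R}{\bar S}\,D
\sqrt{N\min\left\{D,\ln\frac{eN}{D^2}\right\}}\right\}.\label{eq:low2}
\end{align}
\end{thm}

The proposition and the theorem are proved in Appendix~\ref{app:lower}. The
bandit does not depend on $N$. Thus \eqref{eq:low1} exhibits a single bandit on
which no constant multiple of $\sqrt N$ bounds the regret.

Let $\mathfrak R(D,\bar R,\bar S,N)$ be the supremum of
$\inf_\varphi\sup_\theta\ERg_\theta(\varphi;N)$ over all linear imprecise
bandits with $D_Z\le D$, $R\le\bar R$ and $S\ge\bar S$.

\begin{cor}\label{cor}
Let $D\ge15$, $\bar R\ge3$ and $0<\bar S\le\frac17$. If $D^3\le N\le e^D$, then
\[
\mathfrak R(D,\bar R,\bar S,N)
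=\Theta\left(\min\left\{N,\ \bar R\bar S^{-1}D\sqrt{N\ln N}\right\}\right).
\]
For every $N\ge D^2$, the same upper bound holds and
$\mathfrak R=\Omega(\min\{N,\bar R\bar S^{-1}D\sqrt N\})$.
\end{cor}

\begin{proof}
Let $(x,y)$ maximize $r$. Since $\D$ has diameter at most $2$, always selecting
$x$ gives regret at most $2N$. Together with Theorem~\ref{thm:main}, this proves
the upper bound. The lower bounds follow from \eqref{eq:low2}: its inner minimum
is always at least $1$, and is at least $\frac13\ln N$ when $D^3\le N\le e^D$.
\end{proof}

\section{Summary}\label{sec:summary}

The worst-case regret of linear imprecise bandits is linear in each of $R$,
$S^{-1}$ and $D_Z$, and does not depend on $D_W$ or $C$. We determined it up to
a universal constant for all horizons between $D_Z^3$ and $e^{D_Z}$. Some
questions are not settled here.
\begin{itemize}
\item Our bounds can differ by a factor of $O(\sqrt{\ln D_Z})$ when
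$D_Z^2\le N<D_Z^3$, and by a factor of
$O(\min\{RS^{-1},\sqrt{(\ln N)/D_Z}\})$ when $N>e^{D_Z}$.
\item The upper bounds are for PDO. We do not know whether IUCB satisfies them.
\item PDO solves a nonconvex problem in every cycle, and we make no claim about
running time. See \cite{KP} for hardness results.
\item We have not studied the positive gap case of \cite{Kosoy}.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved
algorithms for linear stochastic bandits. NIPS, 2011.
\bibitem{AK} A. Appel and V. Kosoy. Regret bounds for robust online decision
making. arXiv:2504.06820, 2025.
\bibitem{AwK} B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end
feedback: distributed learning and geometric approaches. STOC, 2004.
\bibitem{DHK} V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization
under bandit feedback. COLT, 2008.
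\bibitem{Dong} K. Dong, J. Peng, Y. Wang and Y. Zhou. $\sqrt n$-regret for
learning in Markov decision processes with function approximation and low
Bellman rank. arXiv:1909.02506, 2019.
\bibitem{Gopalan} A. Gopalan. Efficient randomized sampling for linear bandits
with optimal minimax regret. arXiv:2612.40460.
\bibitem{Jiang} N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and
R. Schapire. Contextual decision processes with low Bellman rank are
PAC-learnable. arXiv:1610.09512, 2016.
\bibitem{KKKS} S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning
of generalized linear and single index models with isotonic regression. NIPS,
2011.
\bibitem{Kosoy} V. Kosoy. Imprecise multi-armed bandits. arXiv:2405.05673, 2024.
\bibitem{KP} V. Kosoy and V. Pathak. On the computational tractability of robust
bandits. arXiv:2610.08740, 2026.
\bibitem{LWZ} Y. Li, Y. Wang and Y. Zhou. Nearly minimax-optimal regret for
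linearly parameterized bandits. arXiv:1904.00242, 2019.
\bibitem{MEX} Z. Liu et al. Maximize to explore: one objective function fusing
estimation, planning, and exploration. NeurIPS, 2023.
\bibitem{RVC} Y. Russac, C. Vernade and O. Capp\'e. Weighted linear bandits for
non-stationary environments. NeurIPS, 2019.
\bibitem{Sion} M. Sion. On general minimax theorems. Pacific Journal of
Mathematics 8, 1958.
\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of
minimax rates of convergence. Annals of Statistics 27, 1999.
\bibitem{Zink} M. Zinkevich. Online convex programming and generalized
infinitesimal gradient ascent. ICML, 2003.
\end{thebibliography}

\appendix

\section{Main Upper Bound}\label{app:upper}

After proving Proposition~\ref{prop:dual}, we proceed in three steps.
\begin{itemize}
\item A determinant argument shows that there are $O(d\ell)$ cycles.
\item The regret of a cycle is $O(B\sqrt{dT})$, plus a term that depends only on
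the penalty of the true hypothesis.
\item That penalty is controlled by scalar martingales. This is the only
probabilistic step, and $D_W$ plays no part in it.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Fix $y^\circ\in K_\theta(x)^+$ and let $y\in\D$. By the definition of the norm
on $\W$, there is $y'\in\Y$ with $F_{x\theta}y'=F_{x\theta}y$ and
$\|y'\|\le\|F_{x\theta}y\|$. The point $p:=y-y'+\mu(y')y^\circ$ lies in
$K_\theta(x)^\flat$, and $\|p-y\|\le2\|y'\|$. By \eqref{eq:sine},
\[
\dist\left(y,K_\theta(x)^+\right)\le\|y-p\|+S^{-1}\dist(p,\D)
\le(1+S^{-1})\|y-p\|\le L\|F_{x\theta}y\|.
\]
Since $r$ is $1$-Lipschitz, $r(x,y)+L\|F_{x\theta}y\|\ge\ME_\theta[r|x]$.
Equality holds when $y$ minimizes $r(x,\cdot)$ on $K_\theta(x)^+$. Hence
\[
\ME_\theta[r|x]=\min_{y\in\D}\ \max_{\|\lambda\|\le L}
\bigl(r(x,y)+\lambda(F_{x\theta}y)\bigr).
\]
The expression is continuous, convex in $y$ and affine in $\lambda$, and both
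domains are compact and convex. The minimax theorem \cite{Sion} therefore
allows us to exchange the minimum and the maximum.
\end{proof}

Fix $\theta^*$ and a compatible nature policy. We let the algorithm continue
past round $N$, so that every cycle is defined. Let $G_k$ be the matrix at the
start of cycle $k$, let $\tau_k$ be the length of the cycle, and let $w_k$ be
its final value of $w$. By induction,
\begin{equation}\label{eq:G}
G_k=I_d+\sum_{j<k}(1-\gamma)^{k-1-j}w_jw_j^\top.
\end{equation}

\begin{lem}\label{lem:count}
There is a deterministic integer $K$ with $K\sqrt{dT}\le5d\sqrt{N\ell}$ such
that the first $N$ rounds always lie in cycles $0,\dots,K-1$.
\end{lem}

\begin{proof}
If $N<d\ell$, then $T=1$ and we can take $K:=N$. Assume $N\ge d\ell$, so that
$T\le2N/(d\ell)$. Each coordinate of $w_j$ has square at most
$\tau_j^2/\sqrt{\tau_jT}\le T$. By \eqref{eq:G} and $\ell\ge2$, the diagonal
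entries of $G_k$ are at most $1+2dT\le4N$. Hadamard's inequality gives
$\det G_k\le2^{d\ell}$.

On the other hand, $G_{j+1}\succeq(1-\gamma)(G_j+w_jw_j^\top)$ and
$(1-\gamma)^d\ge\frac12$. Thus
\[
\det G_{j+1}\ge\tfrac12\left(1+w_j^\top G_j^{-1}w_j\right)\det G_j.
\]
A cycle shorter than $T$ therefore multiplies the determinant by at least $2$,
and a cycle of length $T$ multiplies it by at least $\frac12$.

Suppose that cycle $k$ starts within the first $N$ rounds, and that $f$ of the
earlier cycles have length $T$. Then $f\le N/T\le d\ell$ and
$2^{k-2f}\le\det G_k\le2^{d\ell}$, so $k\le3d\ell$. Take
$K:=\lfloor3d\ell\rfloor+1\le\frac72d\ell$. Then
$K\sqrt{dT}\le\frac72d\ell\sqrt{2N/\ell}\le5d\sqrt{N\ell}$.
\end{proof}

Put $Q_k:=(\theta^*)^\top G_k\theta^*$. The next bound holds for every sequence
of outcomes.

\begin{lem}\label{lem:cycle}
For $1\le t\le\tau_k$, the first $t$ rounds of cycle $k$ add at most
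\[
B\sqrt{dT}\left(4+\frac{Q_k^2}{25d^2}\right)
\]
to the regret.
\end{lem}

\begin{proof}
Let $(x,\theta,\lambda)$ be the triple chosen in cycle $k$. Put
$q:=\theta^\top G_k\theta$, and let $u_t$ be the value of $u$ after $t$ rounds
of the cycle. By Proposition~\ref{prop:dual}, some triple with hypothesis
$\theta^*$ has $v=r^*$. Hence
\[
v(x,\theta,\lambda)-B\alpha q^2\ge r^*-B\alpha Q_k^2.
\]
By the definition of $v$ and \eqref{eq:phi}, every outcome $y$ satisfies
$r(x,y)\ge v(x,\theta,\lambda)-B\ip{\phi(x,\lambda,y)}\theta$. The regret of the
$t$ rounds is therefore at most
\begin{equation}\label{eq:cycle}
B\left(t\alpha Q_k^2-t\alpha q^2+\ip{u_t}\theta\right).
\end{equation}
Either $u_{t-1}=u_0=0$, or the stopping condition failed after $t-1$ rounds. In
both cases $u_{t-1}^\top G_k^{-1}u_{t-1}\le3\sqrt{tT}$. By \eqref{eq:phi} and
the Cauchy--Schwarz inequality,
\[
\ip{u_t}\theta\le1+\ip{u_{t-1}}\theta\le1+(tT)^{1/4}\sqrt{3q}.
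\]
The AM--GM inequality gives $z\le z^4/(4\zeta^3)+3\zeta/4$ for $z\ge0$ and
$\zeta>0$. With $\zeta=4\sqrt{dT}$, we get
\[
(tT)^{1/4}\sqrt{3q}\le\frac{9tq^2}{256\,d\sqrt{dT}}+3\sqrt{dT}
\le t\alpha q^2+3\sqrt{dT}.
\]
Substitute this into \eqref{eq:cycle}, and use $1\le\sqrt{dT}$ and
$t\alpha\le T\alpha=\sqrt{dT}/(25d^2)$.
\end{proof}

It remains to control the noise $X_k:=\ip{w_k}{\theta^*}$.

\begin{lem}\label{lem:noise}
We have $\E[X_k^4]\le7$, and $\|X_k\|_{L^p}=O(\sqrt p)$ for all $p\ge1$.
\end{lem}

\begin{proof}
Condition on the history before cycle $k$. Write $\tau:=\tau_k$ and
$Y_t:=\ip{u_{\min(t,\tau)}}{\theta^*}$. The conditional mean of each outcome lies
in $\ker F_{x\theta^*}$. So, by \eqref{eq:phi}, $Y$ is a martingale with $Y_0=0$
and increments in $[-1,1]$. In particular $\E[Y_t^2]\le t$, and expanding the
fourth power gives
\[
\E[Y_t^4-Y_{t-1}^4]\le6\E[Y_{t-1}^2]+4\E|Y_{t-1}|+1
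\le6(t-1)+4\sqrt{t-1}+1\le7t.
\]
Since $Y$ is constant after $\tau$, summation by parts yields
\[
\sum_{t=1}^T\frac{Y_t^4-Y_{t-1}^4}t
=\frac{Y_\tau^4}\tau+\sum_{t=1}^{\tau-1}\frac{Y_t^4}{t(t+1)}
\ge\frac{Y_\tau^4}\tau=TX_k^4.
\]
Taking expectations proves the first claim.

Let $z\ge1$. If $2^{-i-1}T<\tau\le2^{-i}T$ and $|X_k|\ge z$, then $|Y_t|$ reaches
$z2^{-(i+1)/4}\sqrt T$ by time $2^{-i}T$. The maximal Azuma--Hoeffding inequality
states that $\Pr[\max_{t\le n}|Y_t|\ge b]\le2e^{-b^2/(2n)}$. Summing over $i$,
\[
\Pr[|X_k|\ge z]\le\sum_{i\ge0}2\exp\left(-2^{(i-3)/2}z^2\right)
=O\left(e^{-z^2/4}\right).
\]
Integrating this tail proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:count} and~\ref{lem:cycle},
\begin{equation}\label{eq:U}
\max_{n\le N}\Rg(n)\le U:=B\sqrt{dT}\sum_{k<K}\left(4+\frac{Q_k^2}{25d^2}\right).
\end{equation}
By \eqref{eq:G} and $\|\theta^*\|_2^2\le d$,
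\begin{equation}\label{eq:Q}
Q_k\le d+\sum_{j<k}(1-\gamma)^{k-1-j}X_j^2.
\end{equation}
The weights sum to at most $2d$. Minkowski's inequality and
Lemma~\ref{lem:noise} give $\|Q_k\|_{L^2}\le(1+2\sqrt7)d$, so
$\E[Q_k^2]\le40d^2$. Therefore
\[
\E[U]\le\tfrac{28}5BK\sqrt{dT}\le28Bd\sqrt{N\ell}.
\]
Finally, $B=2R(S^{-1}+1)$ and $d\le D_Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anytime}]
For $p\ge1$, \eqref{eq:Q} and Lemma~\ref{lem:noise} give
$\|Q_k\|_{L^{2p}}=O(dp)$. Hence $\|U\|_{L^p}=O(p^2Bd\sqrt{N\ell})$. This applies
to the variable $U_i$ of the copy with horizon $2^i$, conditionally on the
history before that copy starts. (To define $U_i$, continue the copy
fictitiously against any compatible nature policy.)

Only the copies with $2^i\le N$ act in the first $N$ rounds, so \eqref{eq:U}
gives $\Rg(N)\le\sum_{2^i\le N}U_i$. By Minkowski's inequality, this sum has
$L^p$ norm $O(p^2Bd\sqrt{N\ln(4N)})$. Taking $p=1$ gives the first claim. By
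Markov's inequality, a random variable exceeds $e$ times its $L^p$ norm with
probability at most $e^{-p}$. Taking $p=\ln(e/\delta)$ gives the second claim.
\end{proof}

\section{Lower Bound}\label{app:lower}

\subsection{Calculating the Parameters}

For $x=(\kappa',\omega')$ and $\theta=(1,\kappa,\omega)$, write
$g:=1-\ip{\kappa'}\kappa\in[0,2]$.

\begin{proof}[Proof of Proposition~\ref{prop:params}]
The norm on $\Y$ is $\ell_\infty$, so the linear reward is $1$-Lipschitz. Also
$D_Z=2m+1\le D$. Put
\[
\chi:=s+s\beta\left(g+\tfrac1m\|\omega'-\omega\|_1\right)\in[s,s+\bar R].
\]
The functional $F_{x\theta}$ has $\ell_1$ norm $2+\chi$ and maps $\D$ onto
$[-2-\chi,\chi]$. Thus it is nonzero and its kernel meets $\D$. The norm of
$1\in\W$ is $1/\min_{x,\theta}(2+\chi)$, and so
\[
R=\frac{\max_{x,\theta}(2+\chi)}{\min_{x,\theta}(2+\chi)}
\le1+\frac{\bar R}2\le\bar R.
\]

Let $p\in K_\theta(x)^\flat$, and let $q$ be a nearest point of $\D$. Then
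$|F_{x\theta}q|\le(2+\chi)\|p-q\|$. Choose $q'\in\D$ with $|F_{x\theta}q'|=\chi$
and $(F_{x\theta}q)(F_{x\theta}q')\le0$. The segment from $q$ to $q'$ has length
at most $2$, so it meets $K_\theta(x)^+$ within distance $2|F_{x\theta}q|/\chi$
of $q$. Hence
\[
\dist\left(p,K_\theta(x)^+\right)\le\left(3+\frac4\chi\right)\|p-q\|
\le\frac7s\dist(p,\D),
\]
which gives $S\ge\bar S$.
\end{proof}

\subsection{Preliminaries}

We draw the true hypothesis $\theta=(1,\kappa,\omega)$ at random. The key
$\kappa$ is uniform on $\mathbb S$, and $\omega=\sum_{j\ge1}3^{-j}\sigma_j$ with
each $\sigma_j$ uniform on $\{-1,+1\}^m$. All these are independent. It suffices
to bound the regret averaged over $\theta$. By conditioning on the agent's
randomness, we may assume that $\varphi$ is deterministic.

For the arm $(\kappa,\omega)$, the constraint reads $sy_1=1+y_2\ge0$. So
$r^*\ge0$, and the regret is at least $\Loss$, defined as minus the total reward
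of the $N$ rounds.

Nature will always set $y_2=-1$. A distribution of outcomes is then admissible
exactly when
\begin{equation}\label{eq:adm}
\E[y_1]=-\beta\left(g\,\E[y_3]+\tfrac1m\ip{\E[a]}{\omega'-\omega}\right).
\end{equation}
The \emph{neutral} outcome, with $y_1=y_3=0$ and $a=0$, is always admissible and
has zero reward. Nature uses it wherever we specify nothing else.

On each round, the only randomness will be a sign $\xi_n\in\{-1,+1\}$. The KL
divergence of a sign with mean $p$ from a sign with mean $q$ is at most the
$\chi^2$ divergence $(p-q)^2/(1-q^2)$. Consider two laws $\sP,\sQ$ under which
$\theta$ has the same distribution and the signs have conditional means $p_n$
and $q_n$ respectively. The chain rule gives
\begin{equation}\label{eq:chain}
\KL(\sP\|\sQ)\le\E_{\sP}\sum_n\frac{(p_n-q_n)^2}{1-q_n^2}.
\end{equation}
The same holds for two laws of the signs alone. We will always have
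$|q_n|\le\frac12$, so that $1/(1-q_n^2)\le\frac43$. We also use Pinsker's
inequality $\TV\le\sqrt{\KL/2}$.

Next we recall the gradient descent inequality of \cite{Zink}. Let $\Pi$ be the
Euclidean projection onto a closed convex set containing $0$. Let $\hat z_0=0$
and $\hat z_{n+1}=\Pi(\hat z_n+\eta f_n)$ for arbitrary vectors $f_n$ and
$\eta>0$. Telescoping $\|z-\hat z_n\|_2^2$ shows that, for every $z$ in the set,
\begin{equation}\label{eq:ogd}
\sum_n\ip{f_n}{z-\hat z_n}\le\frac{\|z\|_2^2}{2\eta}
+\frac\eta2\sum_n\|f_n\|_2^2.
\end{equation}

The last preliminary says that a blind guess is rarely close to the key.

\begin{lem}\label{lem:sphere}
For fixed $\kappa'\in\mathbb S$ and uniform $\kappa$,
\[
\E\left[g^{-2}\mathbf 1_{g<1/2}\right]\le2\sqrt m\,(3/4)^{(m-7)/2}.
\]
\end{lem}

\begin{proof}
The variable $u=\ip{\kappa'}\kappa$ has density $c_m(1-u^2)^{(m-3)/2}$, where
$c_m=\Gamma(\frac m2)/(\sqrt\pi\,\Gamma(\frac{m-1}2))\le\sqrt m$. Since
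$(1-u)^{-2}\le4(1-u^2)^{-2}$, the expectation is at most
$4\sqrt m\int_{1/2}^1(1-u^2)^{(m-7)/2}\,du$. As $m\ge7$, the integrand is at most
$(3/4)^{(m-7)/2}$.
\end{proof}

\subsection{Hiding the Digits}

Let $J^*\ge1$ be the largest integer with $J^*9^{J^*-1}m^2\le N$. Then
$N<18^{J^*}m^2$, and hence
\begin{equation}\label{eq:J}
\ln(eN/D^2)\le4J^*.
\end{equation}
Given an integer $1\le J\le J^*$, put
\[
\epsilon:=10^{-4},\qquad M:=\lfloor N/J\rfloor,\qquad
\delta:=\epsilon^2m/\sqrt M.
\]
We have $M\ge9^{J-1}m^2$ and $JM\ge N/2$. Consequently,
\begin{equation}\label{eq:delta}
\delta\le\epsilon^2,\qquad3^J\delta\le1,\qquad
\delta JM\ge\epsilon^2m\sqrt{JN/2}.
\end{equation}

Divide the first $JM$ rounds into \emph{stages} $1,\dots,J$ of length $M$.
Define
\[
\omega^{<j}:=\sum_{l<j}3^{-l}\sigma_l,\qquad
t_j:=3^j(\omega-\omega^{<j})=\sum_{l\ge j}3^{j-l}\sigma_l
\in\left[-\tfrac32,\tfrac32\right]^m.
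\]
Every point of $\mathcal C$ is at distance at least $\frac123^{-j}$ from each
coordinate of $\omega^{<j}$. Indeed, if their first $j-1$ digits agree, the
distance is at least $3^{-j}-\sum_{l>j}3^{-l}$. If they first differ at digit
$l<j$, it is at least $3^{-l}$.

For a round $n$ of stage $j$ with arm $(\kappa_n',\omega_n')$, we can therefore
define $b_n\in[-1,1]^m$, $a_n\in[-1,1]^m$ and $\rho_n\in[-\frac32,\frac32]$ by
\[
b_{n,i}:=\frac1{2\cdot3^j(\omega_n'-\omega^{<j})_i},\qquad
a_n:=3^j\delta\,b_n,\qquad\rho_n:=\tfrac1m\ip{b_n}{t_j}.
\]
These satisfy
\begin{equation}\label{eq:a}
\tfrac1m\ip{a_n}{\omega_n'-\omega}=\delta\left(\tfrac12-\rho_n\right).
\end{equation}
The following Assouad-type argument shows that the agent cannot make $\rho_n$
large.

\begin{lem}\label{lem:digits}
Suppose each sign $\xi_n$, $n<JM$, has conditional mean
$p_n\in[-\frac12,\frac12]$, a function of $\theta$ and the earlier signs. Assume
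that for every stage $j$ and every round $n$ in it:
\begin{enumerate}
\item the arm is a function of the earlier signs and
$\sigma_1,\dots,\sigma_{j-1}$ only;
\item with the earlier signs fixed, flipping one digit $\sigma_{l,i}$ with
$l\ge j$ changes $p_n$ by at most $4\delta3^{j-l}/m$.
\end{enumerate}
Then $\E[\rho_n]\le6\epsilon^2$ for all $n<JM$.
\end{lem}

\begin{proof}
Let $n$ be in stage $j$ and let $l\ge j$. Fix $\kappa$ and all digits except
$\sigma_{l,i}$. Let $\sP_\pm$ be the law of $(\xi_0,\dots,\xi_{n-1})$ when
$\sigma_{l,i}=\pm1$. By \eqref{eq:chain} and condition 2,
\[
\KL(\sP_+\|\sP_-)\le\frac43\cdot\frac{16\delta^2M}{m^2}\sum_{j'\le j}9^{j'-l}
\le24\epsilon^4,
\]
so $\TV(\sP_+,\sP_-)\le4\epsilon^2$. By condition 1, $b_{n,i}$ is the same
$[-1,1]$-valued function of the signs under both laws. It follows that
$\E[b_{n,i}\sigma_{l,i}]\le4\epsilon^2$. Multiply by $3^{j-l}/m$ and sum over $i$
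and $l\ge j$.
\end{proof}

This already gives the logarithmic factor.

\begin{lem}\label{lem:first}
There are compatible nature policies with
$\E[\Loss]\ge\frac13\epsilon^2m\sqrt{J^*N/2}$.
\end{lem}

\begin{proof}
Take $J=J^*$. On round $n<JM$, nature outputs $y_1=\xi_n$, $y_3=0$ and
$a=a_n/\beta$, where $\xi_n$ has mean $-\delta(\frac12-\rho_n)$. This is
admissible by \eqref{eq:adm} and \eqref{eq:a}.

An outcome in stage $j$ depends only on the sign, the arm and $\omega^{<j}$, so
condition 1 of Lemma~\ref{lem:digits} holds by induction. Flipping
$\sigma_{l,i}$ with $l\ge j$ changes $\rho_n$ by at most $2\cdot3^{j-l}/m$, so
condition 2 holds as well. Hence $\E[\Loss]\ge\delta JM(\frac12-6\epsilon^2)$,
and \eqref{eq:delta} completes the proof.
\end{proof}

\subsection{Hiding the Key}

To gain the factor $\beta$, nature moves the noise from $y_1$ to $y_3$. The bias
of $y_3$ then depends on the key, and the key has to stay hidden through all the
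stages. Nature achieves this by running its own estimate of $t_j$ and putting
only the estimation error into the bias.

\begin{lem}\label{lem:second}
There is a universal $m_0$ such that, for $m\ge m_0$ and $J=\min\{J^*,m\}$, there
are compatible nature policies with
\[
\E[\Loss]\ge\tfrac13\min\left\{N/4,\ \epsilon^2\beta m\sqrt{JN/2}\right\}.
\]
\end{lem}

\begin{proof}
\textbf{The policy.} Let $\beta':=\min\{\beta,1/(2\delta)\}$. Set $\hat t_n:=0$
on the first round of each stage. Within a stage, set
$\hat t_{n+1}:=\Pi(\hat t_n+M^{-1/2}\xi_nb_n)$, where $\Pi$ projects onto
$[-\frac32,\frac32]^m$. Put
\[
\hat\rho_n:=\tfrac1m\ip{b_n}{\hat t_n},\qquad
e_n:=\delta(\rho_n-\hat\rho_n),\qquad g_n:=1-\ip{\kappa_n'}\kappa.
\]
Note that $|e_n|\le3\delta\le3\epsilon^2$. Consider the outcome
\begin{equation}\label{eq:out}
y_1=-\beta'\delta\left(\tfrac12-\hat\rho_n\right),\qquad
y_3=\frac{\beta'}\beta\xi_n,\qquad a=\frac{\beta'}\beta a_n.
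\end{equation}
It lies in $\D$ because $|y_1|\le2\beta'\delta\le1$. By \eqref{eq:adm} and
\eqref{eq:a}, it is admissible if $\xi_n$ has mean $e_n/g_n$. Define
\[
A_n:=\sum_{i\le n}(e_i/g_i)^2\,\mathbf 1_{g_i<1/2},
\]
where a term with $g_i=0$ counts as $+\infty$. Nature knows $A_n$ once the arm
of round $n$ is selected. While $n<JM$ and $A_n\le\epsilon^2$, we have
$|e_n/g_n|\le\epsilon$, and nature outputs \eqref{eq:out} with a sign of mean
$e_n/g_n$. Afterwards it outputs the neutral outcome.

\medskip
\textbf{A smoothed process.} For the analysis, use \eqref{eq:out} on all rounds
$n<JM$, regardless of $A_n$. Every quantity above is then a function of $\theta$
and the signs $\xi$. The arms and the $e_n$ are functions of $(\omega,\xi)$
alone. Let $\Lambda$ be the loss along this trajectory:
\[
\Lambda=\beta'\sum_{n<JM}\left(\delta\left(\tfrac12-\rho_n\right)+e_n\right),
\qquad|\Lambda|\le2\beta'\delta JM.
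\]
Let $\mathcal E$ be the event $A_{JM-1}>\epsilon^2$. The function
$h(u):=1/\max\{1-u,\frac12\}$ on $[-1,1]$ is nondecreasing and $4$-Lipschitz,
with values in $[\frac12,2]$. Let $\sP$ be the law of $(\theta,\xi)$ under which
$\xi_n$ has conditional mean
\[
p_n:=e_n\,h(\ip{\kappa_n'}\kappa).
\]
We will show that under $\sP$ the loss is large and $\mathcal E$ is unlikely,
and then return to the actual policy.

\medskip
\textbf{The loss under $\sP$.} Apply \eqref{eq:ogd} to stage $j$, with
$f_n=\xi_nb_n$ and $z=t_j$. Its right side is at most $2m\sqrt M$. Multiplying by
$\delta/m$ shows that the sum of $\xi_ne_n$ over the stage is at most
$2\epsilon^2m$. Since $\E_{\sP}[\xi_ne_n]\ge\frac12\E_{\sP}[e_n^2]$, we obtain
\begin{equation}\label{eq:energy}
\E_{\sP}\sum_{n<JM}e_n^2\le4\epsilon^2mJ\le4\epsilon^2m^2.
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\E_{\sP}\sum_{n<JM}|e_n|\le2\epsilon J\sqrt{mM}=\frac2{\epsilon\sqrt m}\,\delta JM.
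\]
In stage $j$, the arm, $b_n$ and $\hat t_n$ depend only on the earlier signs and
$\omega^{<j}$, by induction. Flipping $\sigma_{l,i}$ with $l\ge j$ thus changes
$e_n$ by at most $2\delta3^{j-l}/m$, and $p_n$ by at most twice as much. So
Lemma~\ref{lem:digits} applies. For $m_0$ large enough,
\begin{equation}\label{eq:lossP}
\E_{\sP}[\Lambda]\ge\beta'\delta JM
\left(\frac12-6\epsilon^2-\frac2{\epsilon\sqrt m}\right)
\ge\frac25\beta'\delta JM.
\end{equation}

\medskip
\textbf{The probability of $\mathcal E$.} We build a predictor of the signs that
does not know the key. Let $\Pi'$ project onto the Euclidean unit ball, let
$\eta:=1/(3\epsilon m)$ and $\hat\kappa_0:=0$, and set
\[
q_n:=e_n\,h(\ip{\kappa_n'}{\hat\kappa_n}),\qquad
\hat\kappa_{n+1}:=\Pi'\left(\hat\kappa_n+\eta\,e_n(\xi_n-q_n)\kappa_n'\right).
\]
Apply \eqref{eq:ogd} with $z=\kappa$ and take expectations. Using
$|\xi_n-q_n|\le\frac32$ and \eqref{eq:energy}, we get
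\[
\E_{\sP}\sum_ne_n(p_n-q_n)\ip{\kappa_n'}{\kappa-\hat\kappa_n}
\le\frac1{2\eta}+\frac{9\eta}8\cdot4\epsilon^2m^2=3\epsilon m.
\]
Because $h$ is nondecreasing and $4$-Lipschitz, each term on the left is at
least $\frac14(p_n-q_n)^2$. Let $\sQ$ be the law of $(\theta,\xi)$ under which
$\xi_n$ has conditional mean $q_n$. By \eqref{eq:chain},
\[
\KL(\sP\|\sQ)\le16\epsilon m.
\]

The $q_n$ depend only on $\omega$ and the earlier signs. So under $\sQ$ the key
is independent of $(\omega,\xi)$, and hence of all the arms and all the $e_n$.
Moreover, $\sum_ne_n^2\le9\delta^2JM\le\epsilon^2m^3$ always. By
Lemma~\ref{lem:sphere} and Markov's inequality,
\[
\sQ(\mathcal E)\le2m^{7/2}(3/4)^{(m-7)/2}\le e^{-m/8}
\]
for $m_0$ large enough, since $\frac12\ln\frac43>\frac18$. The data processing
inequality for the indicator of $\mathcal E$ gives
$\sP(\mathcal E)\ln(1/\sQ(\mathcal E))\le\KL(\sP\|\sQ)+\ln2$. Enlarging $m_0$
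once more,
\[
\sP(\mathcal E)\le128\epsilon+\frac{8\ln2}m\le129\epsilon.
\]

\medskip
\textbf{The actual policy.} Let $\sP'$ be the law under which $\xi_n$ has
conditional mean $p_n':=e_n/g_n$ if $A_n\le\epsilon^2$, and $p_n':=p_n$
otherwise. The means $p_n'$ and $p_n$ differ only if $A_n\le\epsilon^2$ and
$g_n<\frac12$, and in that case
$|p_n'-p_n|=|e_n|(1/g_n-2)\le|e_n|/g_n$. Thus
$\sum_n(p_n'-p_n)^2\le\epsilon^2$ always. By \eqref{eq:chain} and Pinsker's
inequality, $\TV(\sP',\sP)\le\epsilon$. In particular,
$\sP'(\mathcal E)\le130\epsilon$.

The actual interaction can be coupled with $\sP'$ so that the two agree until
$A_n$ first exceeds $\epsilon^2$. Then $\Loss=\Lambda$ outside $\mathcal E$, and
both are always at most $2\beta'\delta JM$ in absolute value. By
\eqref{eq:lossP},
\[
\E[\Loss]\ge\E_{\sP}[\Lambda]-4\beta'\delta JM(\epsilon+130\epsilon)
\ge\tfrac13\beta'\delta JM.
\]
Finally, $\beta'\delta JM=\min\{\beta\delta JM,JM/2\}$, and we conclude by
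\eqref{eq:delta} and $JM\ge N/2$.
\end{proof}

For $m<m_0$, a simpler policy that ignores the digits is enough.

\begin{lem}\label{lem:third}
For every $m\ge7$, there are compatible nature policies with
\[
\E[\Loss]\ge\frac12\min\left\{N,\ \beta\sqrt{\frac N{32(4+2\sqrt m)}}\right\}.
\]
\end{lem}

\begin{proof}
Put $\delta_0:=(32N(4+2\sqrt m))^{-1/2}$, $\beta':=\min\{\beta,1/\delta_0\}$ and
$g_n:=1-\ip{\kappa_n'}\kappa$. While $\sum_{i\le n}\delta_0^2/g_i^2\le\frac18$,
nature outputs $y_1=-\beta'\delta_0$, $y_3=(\beta'/\beta)\xi_n$ and $a=0$, where
$\xi_n$ has mean $\delta_0/g_n$. This satisfies \eqref{eq:adm}. Once the sum
exceeds $\frac18$, nature outputs the neutral outcome.

Let $\mathcal E$ be the event that the sum exceeds $\frac18$ within $N$ rounds.
Its probability is unchanged if, from that moment on, we keep the same outcome
formula and use fair signs. Call the resulting law $\sP$, and let $\sQ$ use fair
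signs throughout. By \eqref{eq:chain}, $\KL(\sP\|\sQ)\le\frac18$, so
$\TV(\sP,\sQ)\le\frac14$.

Under $\sQ$ the arms are independent of the key, so Lemma~\ref{lem:sphere} gives
$\E_{\sQ}[g_n^{-2}]\le4+2\sqrt m$. By Markov's inequality
$\sQ(\mathcal E)\le\frac14$, and hence $\sP(\mathcal E)\le\frac12$. The loss is
never negative, and it equals $N\beta'\delta_0$ outside $\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $m\ge D/3$ and $\beta=\bar R/(21\bar S)$. Inequality \eqref{eq:low1}
follows from Lemma~\ref{lem:first} and \eqref{eq:J}. For $m\ge m_0$, inequality
\eqref{eq:low2} follows from Lemma~\ref{lem:second} and \eqref{eq:J}. For
$m<m_0$, the quantity $D\sqrt{\min\{D,\ln(eN/D^2)\}}\le D^{3/2}$ is bounded by a
universal constant, so \eqref{eq:low2} follows from Lemma~\ref{lem:third}.
\end{proof}

\end{document}
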